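# The Cost of Self-Adjoint Kernel Values in Vector-Valued Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract—** *The error analysis of Liu and Liao for the vector-valued regularized least-squares algorithm (RLS) admits only kernels whose values $K(x,t)$ are all self-adjoint. We ask how many examples this restriction costs, and show that for $d$ outputs the worst-case cost is a factor of order $d$. On the unit ball of a general kernel, the optimal worst-case squared error of RLS has order $\min\{1,\sqrt{\Lambda/n}\}$. Here $\Lambda=1$ if any kernel may be used, $\Lambda=d$ if its values must be self-adjoint, and $\Lambda=d^2$ if it must be separable. The lower bounds require neither boundedness nor continuity of the kernel, and allow an oracle to choose the regularization parameter. We also show that the restriction can cost a factor of about $\sqrt d$ in multi-class margin and in kernel alignment, and no more.*

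**Keywords:** Vector-valued regularized least squares, operator-valued kernel, lower bound, multi-class classification, kernel alignment

## 1. Introduction

Error bounds for RLS usually start from a given kernel. In [2], bounds for scalar outputs are obtained from integral operators, and in [3] from leave-one-out estimates. For the vector-valued framework of [4], optimal rates are proved in [5] under a trace condition, and in [6] for scalar multiples of the identity. In [1], Liu and Liao give a sample error bound that depends on the kernel only through $\sup_x\|K(x,x)\|$, with no explicit dependence on the number $d$ of outputs.

The definition of a kernel in [1] requires every matrix $K(x,t)$ to be self-adjoint. A reproducing kernel need only satisfy $K(x,t)^\top=K(t,x)$. Separable kernels and their sums meet the stronger requirement. In [7], their symmetric values are pointed out as a limitation, and more general kernels are learned by alignment. In [8], [9], lower bounds for all scalar kernels are studied through dimension and margin complexity. None of these works determines what self-adjointness costs.

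We therefore ask the following question. If RLS learns a class of functions with some kernel, how many more examples does it need with the best kernel admitted in [1]? We prove that the worst-case answer is a factor of order $d$, at every sufficiently small accuracy. The main work is the lower bound, since the competing kernel is arbitrary within its class and the regularization parameter may depend on both the sample and the target.

Section 2 fixes notation, and Section 3 gives the matching error bounds. Section 4 treats multi-class margins and alignment, and Section 5 concludes. The two longer proofs are in the appendices.

## 2. Preliminaries and Notations

The input set $\mathcal X$ is countable, which avoids questions of measurability. Outputs lie in $\mathbb R^d$ with Euclidean norm $|\cdot|$. The sample $\boldsymbol z=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$. We write $f_\rho(x)=\mathbb E[y\mid x]$, $\mathcal E(f)=\mathbb E|y-f(x)|^2$ and $\|f\|_\rho^2=\mathbb E|f(x)|^2$.

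### 2.1 Classes of Operator-Valued Kernels

A *kernel* is a map $K:\mathcal X\times\mathcal X\to\mathbb R^{d\times d}$ whose finite block matrices $(K(x_i,x_j))_{i,j}$ are symmetric and positive semidefinite. Its reproducing kernel Hilbert space $\mathcal H_K$ satisfies $\langle f(x),u\rangle=\langle f,K_xu\rangle_K$, where $K_xu=K(\cdot,x)u$. Put
$$\kappa(K)^2=\sup_x\|K(x,x)\|.$$
We write $G\succeq K$ if $G-K$ is a kernel. In that case $\mathcal H_K\subset\mathcal H_G$ and $\|f\|_G\le\|f\|_K$ [10].

We consider three classes $\mathcal K$, each with an associated number $\Lambda$.

| Class | Condition | $\Lambda$ |
|---|---|---|
| $\mathcal K_{\rm all}$ | none | $1$ |
| $\mathcal K_{\rm sa}$ | $G(x,t)^\top=G(x,t)$ for all $x,t$, as in [1] | $d$ |
| $\mathcal K_{\rm sep}$ | $G(x,t)=k(x,t)A$, with $k$ a scalar kernel and $A\succeq0$ | $d^2$ |

### 2.2 RLS with a Competing Kernel

For a kernel $K$ with $\kappa(K)\le1$, let $\mathcal P(K)$ be the set of distributions with $|y|\le1$ almost surely and with a version of $f_\rho$ in the unit ball of $\mathcal H_K$. The learner uses a possibly different kernel $G$:
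$$f^G_{\boldsymbol z,\lambda}=\operatorname*{arg\,min}_{f\in\mathcal H_G}\Big\{\frac1n\sum_{i=1}^n|f(x_i)-y_i|^2+\lambda\|f\|_G^2\Big\}.$$
The minimizer $\hat f=f^G_{\boldsymbol z,\lambda}$ satisfies
$$\sum_{i=1}^n\langle y_i-\hat f(x_i),h(x_i)\rangle=n\lambda\langle\hat f,h\rangle_G\qquad(h\in\mathcal H_G).\tag{1}$$

## 3. Error Bounds for RLS with Restricted Kernels

We first compare the classes through their norms. Let $\Gamma$ be a finite group of orthogonal $d\times d$ matrices for which the functions $g\mapsto\sqrt d\,g_{jl}$ are orthonormal under the uniform distribution. The signed permutation matrices are an example. For a kernel $G$ on $\Gamma$ and independent uniform $g,g'$, put
$$\theta(G)=\mathbb E\operatorname{tr}\big(g^\top G(g,g')g'\big).$$
This is the sum, over the coordinate vectors $u$, of the squared norms of the functionals $h\mapsto\mathbb E\langle h(g),gu\rangle$ on $\mathcal H_G$. In particular, $\theta$ is monotone for $\succeq$.

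**Lemma 1:** For each of the three classes and every $G\in\mathcal K$ on $\Gamma$,
$$\theta(G)\le d\,\kappa(G)^2/\Lambda.$$

*Proof:* Put $\kappa=\kappa(G)$, $\varphi_i(g)=G_ge_i$ and $w_{ijl}=\mathbb E[g_{jl}\varphi_i(g)]$. Bessel's inequality gives $\sum_{j,l}\|w_{ijl}\|^2\le\kappa^2/d$ for each $i$. Since $G(g,g')_{ij}=\langle\varphi_i(g),\varphi_j(g')\rangle$,
$$\theta(G)=\sum_l\Big\|\sum_iw_{iil}\Big\|^2\le d\kappa^2.$$
If $G\in\mathcal K_{\rm sa}$, we also have $G(g,g')_{ij}=\langle\varphi_j(g),\varphi_i(g')\rangle$. Hence
$$\theta(G)=\sum_{i,j,l}\langle w_{jil},w_{ijl}\rangle\le\kappa^2.$$
If $G=kA\ne0$, normalize $\|A\|=1$ and write $k(g,g')=\langle\varphi(g),\varphi(g')\rangle$. Then
$$\theta(G)\le\theta(kI)=\sum_{j,l}\|\mathbb E[g_{jl}\varphi(g)]\|^2\le\kappa^2/d.\qquad∎$$

**Theorem 1:** For each class and every bounded kernel $K$, there is $G\in\mathcal K$ with $G\succeq K$ and $\kappa(G)^2\le\Lambda\kappa(K)^2$. The constant $\Lambda$ is best possible. For $\mathcal K_{\rm sa}$ one can take
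$$\widetilde K(x,t)=\frac d{d+2}\Big(K(x,t)+K(x,t)^\top+\operatorname{tr}K(x,t)\,I\Big).\tag{2}$$

*Proof:* For $\mathcal K_{\rm all}$ take $G=K$. Next let $u$ be uniform on the unit sphere of $\mathbb R^d$. Its fourth moments give
$$\widetilde K(x,t)=d^2\,\mathbb E\big[(u^\top K(x,t)u)\,uu^\top\big].\tag{3}$$
Since $\mathbb E\,uu^\top=I/d$, we get $\kappa(\widetilde K)^2\le d\kappa(K)^2$. For finitely many vectors $c_x$, Jensen's inequality gives
$$\Big\|\sum_xK_xc_x\Big\|_K^2=\Big\|d\,\mathbb E\sum_x\langle u,c_x\rangle K_xu\Big\|_K^2\le\sum_{x,t}\langle c_x,\widetilde K(x,t)c_t\rangle.$$
Thus $\widetilde K\succeq K$.

For $\mathcal K_{\rm sep}$ take $G=d(\operatorname{tr}K)I$. It dominates $K$ because
$$\Big\|\sum_j\sum_xc_x^jK_xe_j\Big\|_K^2\le d\sum_{i,j}\Big\|\sum_xc_x^jK_xe_i\Big\|_K^2.$$

Finally, the kernel $K(g,g')=gg'^\top$ on $\Gamma$ has $\kappa(K)=1$ and $\theta(K)=d$. By Lemma 1, every $G\in\mathcal K$ that dominates it has $\kappa(G)^2\ge\Lambda$. ∎

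Lemma 1 and Theorem 1 adapt familiar ideas from quantum information: the bound $1/d$ on the overlap of a maximally entangled state with a state of positive partial transpose [11], and the robustness of entanglement [12]. Combining Theorem 1 with the leave-one-out argument of [3] gives our upper bound.

**Theorem 2:** Let $\kappa(K)\le1$, and let $G$ be given by Theorem 1. There is a $\lambda$, depending only on $n$ and $\Lambda$, such that for all $\rho\in\mathcal P(K)$,
$$\mathbb E\|f^G_{\boldsymbol z,\lambda}-f_\rho\|_\rho^2\le7\min\{1,\sqrt{\Lambda/n}\}.$$

*Proof:* Write $\hat f=f^G_{\boldsymbol z,\lambda}$. If $n<\Lambda$, take $\lambda=\Lambda$. Comparison with $f=0$ gives $\|\hat f\|_G^2\le1/\Lambda$, so $|\hat f|\le1$ and the squared error is at most $4$.

Otherwise take $\lambda=\sqrt{\Lambda/n}\le1$. Draw one more example $(x_0,y_0)$, and let $f_+$ minimize $\sum_{i=0}^n|f(x_i)-y_i|^2+n\lambda\|f\|_G^2$. Subtracting the normal equations gives
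$$f_+-\hat f=\Big(\sum_{i=1}^nG_{x_i}G_{x_i}^*+n\lambda I\Big)^{-1}G_{x_0}\big(y_0-f_+(x_0)\big).$$
As $\kappa(G)^2/(n\lambda)\le\lambda$, it follows that $|\hat f(x_0)-y_0|\le(1+\lambda)|f_+(x_0)-y_0|$.

Exchangeability and comparison with $f_\rho$ give $\mathbb E|f_+(x_0)-y_0|^2\le\mathcal E(f_\rho)+\lambda$. Since $\mathcal E(f_\rho)\le1$,
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le(1+\lambda)^2(\mathcal E(f_\rho)+\lambda)-\mathcal E(f_\rho)\le(1+\lambda)^3-1\le7\lambda.\qquad∎$$

Our main result says that no other kernel of the class does better. Let $\Gamma$ be the group of signed permutation matrices, and let $\Omega$ be the set of finitely supported unit vectors in $\ell^2$ with rational coordinates. On $\Gamma\times\Omega$ define
$$K^\star\big((g,\omega),(g',\omega')\big)=\langle\omega,\omega'\rangle\,gg'^\top.$$
Then $\kappa(K^\star)=1$, and the unit ball consists of the functions $gW\omega$ with $\|W\|_{\rm HS}\le1$. This is linear regression in which each output is recorded in its own known coordinate frame $g$.

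**Theorem 3:** There are absolute constants $c>0$ and $n_0$ with the following property. Let $d\ge1$ and $n\ge n_0$, let $\mathcal K$ be one of the three classes, and let $G\in\mathcal K$ be any kernel on $\Gamma\times\Omega$. Then there is a finitely supported $\rho\in\mathcal P(K^\star)$ such that, with probability at least $1/2$,
$$\inf_{\lambda>0}\|f^G_{\boldsymbol z,\lambda}-f_\rho\|_\rho^2\ge c\min\{1,\sqrt{\Lambda/n}\}.$$

*Proof:* The proof is given in Appendix A. ∎

Theorem 3 does not follow from the sharpness of Theorem 1. The space $\mathcal H_G$ need not contain the target, and a large value of $\kappa(G)\|f_\rho\|_G$ does not by itself force a large error. Counting dimensions also fails to distinguish the classes, since $n$ examples supply $nd$ kernel sections in each of them.

Our proof instead attaches a scale $\tau$ to $G$. An estimator with $\tau\|\hat f\|_G^2\le\Lambda/16$ cannot approximate the target on one half of the distribution. An estimator with larger norm must fit noise on the other half.

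**Corollary 1:** For each class and all $d\ge1$ and $n\ge n_0$, up to absolute constants,
$$\sup_{\mathcal X,\ \kappa(K)\le1}\ \inf_{G\in\mathcal K}\ \sup_{\rho\in\mathcal P(K)}\mathbb E\inf_{\lambda>0}\|f^G_{\boldsymbol z,\lambda}-f_\rho\|_\rho^2\asymp\min\{1,\sqrt{\Lambda/n}\}.$$
The same holds if $\lambda$ is chosen in advance together with $G$. A small squared error $\varepsilon$ therefore takes order $\varepsilon^{-2}$, $d\varepsilon^{-2}$ and $d^2\varepsilon^{-2}$ examples in the three classes.

**Remark 1:** Sums of separable kernels also have the rate $\min\{1,\sqrt{d/n}\}$. They belong to $\mathcal K_{\rm sa}$, which gives the lower bound. For the upper bound, only fourth moments enter (3), so Carathéodory's theorem makes $\widetilde K$ a finite sum of separable kernels.

**Remark 2:** The loss is absent for translation-invariant kernels on an abelian group. There $K(x,t)^\top=K(-x,-t)$ is again a kernel. Hence $K+K^\top$ lies in $\mathcal K_{\rm sa}$, dominates $K$, and only doubles $\kappa^2$.

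## 4. Application to Multi-Class Classification and Alignment

### 4.1 A Margin Bound for Multi-Class Classification

As in [1], a function $f$ predicts the index of its largest component. For a family $\mathcal F$ of labelings $b:\mathcal X\to\{1,\dots,d\}$, let $\gamma(K,\mathcal F)$ be the supremum of the numbers $\gamma$ such that every $b\in\mathcal F$ admits $f\in\mathcal H_K$ with
$$\kappa(K)\|f\|_K\le1,\qquad f^{b(x)}(x)\ge f^j(x)+\gamma\quad(x\in\mathcal X,\ j\ne b(x)).$$

**Corollary 2:** Let $d\ge2$. For every bounded $K$ and every $\mathcal F$, we have $\gamma(\widetilde K,\mathcal F)\ge\gamma(K,\mathcal F)/\sqrt d$. There are $K$ and $\mathcal F$ with $\gamma(K,\mathcal F)\ge1$ and
$$\gamma(G,\mathcal F)\le\frac{\sqrt d}{d-1}\qquad\text{for all }G\in\mathcal K_{\rm sa}.$$

*Proof:* The first claim follows from Theorem 1. For the second, let the inputs be the permutation matrices $\pi$, and let $b_v(\pi)=\pi(v)$ for $v=1,\dots,d$. Thus the label is the position of an unknown item in a list. For $K(\pi,\pi')=\pi\pi'^\top$, the function $\pi e_v$ has norm and margin $1$.

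Let $G\in\mathcal K_{\rm sa}$. By Schur orthogonality, the action of the permutations on $\mathbf 1^\perp$ satisfies the hypothesis of Lemma 1 in dimension $d-1$. Apply the lemma to the compression of $G$ to $\mathbf 1^\perp$. The squared norms of the $d$ functionals
$$f\mapsto\mathbb E\langle f(\pi),\pi(e_v-\mathbf 1/d)\rangle$$
then sum to at most $\kappa(G)^2$. One of them has norm at most $\kappa(G)/\sqrt d$. Its value at a function with margin $\gamma$ for $b_v$ is at least $\gamma(d-1)/d$. ∎

### 4.2 Alignment Bounds

In [7], kernels are selected by alignment, which is invariant under rescaling. For a probability measure $\mu$ on a finite set and kernels of nonzero norm, put
$$\langle K,G\rangle_\mu=\mathbb E_{x,t\sim\mu}\operatorname{tr}\big(K(x,t)^\top G(x,t)\big),\qquad\mathcal A(K,G)=\frac{\langle K,G\rangle_\mu}{\|K\|_\mu\|G\|_\mu}.$$
Here $G$ may depend on $\mu$. With $K^s(x,t)=\frac12(K(x,t)+K(x,t)^\top)$, the Cauchy–Schwarz inequality gives
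$$\mathcal A(K,G)\le\|K^s\|_\mu/\|K\|_\mu\qquad(G\in\mathcal K_{\rm sa}).\tag{4}$$

**Proposition 1:** We always have $\mathcal A(K,\widetilde K)\ge d^{-1/2}$. For some kernel on $2^d$ equally likely inputs, no $G\in\mathcal K_{\rm sa}$ has alignment above $d^{-1/2}$.

*Proof:* The map on $d\times d$ matrices that defines (2) is symmetric, with eigenvalues among $0$, $2d/(d+2)$ and $d$. Hence $\|\widetilde K\|_\mu^2\le d\langle K,\widetilde K\rangle_\mu$. Two kernels have a nonnegative inner product, so $\widetilde K\succeq K$ gives $\|K\|_\mu^2\le\langle K,\widetilde K\rangle_\mu$. Multiplying these inequalities proves the first claim.

For the second, take the classical Clifford matrices $C_1,\dots,C_d$ of size $2^d$, which are real, symmetric, orthogonal and pairwise anticommuting. Put $K(x,t)_{ij}=\langle C_ie_x,C_je_t\rangle$. Then $K^s(x,t)=\delta_{xt}I$, and the right side of (4) equals $d^{-1/2}$. ∎

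If only $d$ inputs are allowed, this construction gives alignment of order $(\log d)^{-1/2}$. A different construction gives polynomial decay.

**Theorem 4:** For every $d$ there is a nonzero kernel $K$ on $d$ equally likely inputs with
$$\|K^s\|_\mu\le10\,d^{-1/20}\|K\|_\mu.$$
Consequently $\mathcal A(K,G)\le10\,d^{-1/20}$ for all nonzero $G\in\mathcal K_{\rm sa}$.

*Proof:* The proof is given in Appendix B. ∎

The closest result that we know is in [13]. There, strongly regular graphs are used to show that a positive semidefinite matrix and an entrywise nonnegative matrix can make an angle close to $\pi$. We carry this idea over to partial transposition, using the classical character sums of an elliptic quadric [14] and the partial swap operators of quantum coding theory [15].

## 5. Conclusion

Requiring self-adjoint kernel values multiplies the worst-case sample size of vector-valued RLS by a factor of order $d$. The explicit kernel (2) attains this factor, and no choice of kernel or regularization parameter improves its order.

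In Theorem 3 the kernel is fixed before the distribution, so kernels learned from the data are not covered. Corollary 2 concerns margins and gives no lower bound on the misclassification probability. We do not know the best exponent in Theorem 4.

## Appendix A

**Lemma 2** (Krein, Krasnosel'skii and Milman; see [16, Ch. IV, §2])**:** If $E$ and $F$ are finite-dimensional subspaces of a normed space and $\dim E>\dim F$, then some $w\in E$ satisfies $\|w\|=\operatorname{dist}(w,F)=1$.

The next lemma defines the scale $\tau$. Its proof starts from the maximal-volume choice used for Auerbach bases.

**Lemma 3:** Let $G$ be a kernel and $Y$ a finite set of inputs. Let $R,T$ be positive integers, and put $N=2Rd(T+R)+1$. There exist $\tau\ge0$, a subspace $F\subset\mathcal H_G$ with $\dim F<N$, and $Y_0\subset Y$ with $|Y_0|\le N$, such that:

(i) $|h(x)|\le\sqrt\tau\,\|h\|_G$ for all $x\in Y$ and $h\perp F$.

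(ii) If $\tau>0$, then for every $Z\subset Y$ with $|Z|\le T$ there are $p_1,\dots,p_R\in Y_0$ and $h_1,\dots,h_R\in\mathcal H_G$ with
$$\|h_s\|_G^2\le4/\tau,\qquad|h_s(p_s)|=1,\qquad h_s=0\ \text{ on }Z\cup\{p_t:t\ne s\}.\tag{5}$$

*Proof:* Consider the compact set $\Phi=\{G_xu:x\in Y,\ |u|=1\}$. If its span has dimension below $N$, take this span as $F$ and put $\tau=0$.

Otherwise choose $\phi_1,\dots,\phi_N\in\Phi$ with maximal Gram determinant. Fix an input point for each $\phi_j$, and let $Y_0$ be the set of these points. Put
$$\sqrt\tau=\min_j\operatorname{dist}\big(\phi_j,\operatorname{span}\{\phi_l:l\ne j\}\big),$$
and let $F$ be a span attaining the minimum. By maximality, every element of $\Phi$ is within $\sqrt\tau$ of $F$. The reproducing property gives (i).

We claim that at most $2\dim E$ of the $\phi_j$ lie within $\sqrt\tau/2$ of any finite-dimensional subspace $E$. Let $S$ be the set of their indices. The dual basis $\phi_j^*$ in $\operatorname{span}\{\phi_1,\dots,\phi_N\}$ satisfies $\|\phi_j^*\|\le\tau^{-1/2}$. With $\Pi_E$ the orthogonal projection onto $E$, consider
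$$\Delta=\big(\langle\phi_j^*,\phi_l-\Pi_E\phi_l\rangle\big)_{j,l\in S}.$$
This matrix is a product of operators with Hilbert–Schmidt norms at most $\sqrt{|S|/\tau}$ and $\sqrt{|S|\tau}/2$. Its trace norm is therefore at most $|S|/2$. Since $I-\Delta$ has rank at most $\dim E$, the trace norm is at least $|S|-\dim E$. This proves the claim.

Now choose $j_1,\dots,j_R$ independently and uniformly from $\{1,\dots,N\}$, and let $p_s$ be the input point of $\phi_{j_s}$. Let $E_s$ be the span of all $G_xu$ with $x\in Z\cup\{p_t:t\ne s\}$. It is independent of $j_s$ and has dimension at most $d(T+R)$. By the claim and a union bound, some choice has $\operatorname{dist}(\phi_{j_s},E_s)>\sqrt\tau/2$ for all $s$.

The function $r_s=\phi_{j_s}-\Pi_{E_s}\phi_{j_s}$ vanishes on $Z\cup\{p_t:t\ne s\}$. It also satisfies $|r_s(p_s)|\ge\langle r_s,\phi_{j_s}\rangle_G=\|r_s\|_G^2$. Hence $h_s=r_s/|r_s(p_s)|$ satisfies (5). ∎

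*Proof of Theorem 3:*

**Step 1: Parameters.** Put
$$R=\Big\lfloor\frac{\min\{n,\sqrt{n\Lambda}\}}{800}\Big\rfloor,\qquad B=\lceil n/R\rceil,\qquad a=\frac1{2\sqrt B}.$$
Choose $n_0$ so that $R\ge100$ for all $n\ge n_0$ and $\Lambda\ge1$. Then $R/(8n)\le a^2\le R/(4n)$. It suffices to bound the squared error below by an absolute multiple of $R/n$.

For an integer $J$, put $T=Jn$ and $N=2Rd(T+R)+1$. Since $N$ is linear in $J$, we can fix $J$ so large that
$$(3^dN)^{-R/J}\ge9/10.\tag{6}$$

Take mutually orthogonal coordinate subspaces $V_1,\dots,V_B$ of $\ell^2$, each of dimension $Nd|\Gamma|$. Let $\Omega_b\subset\Omega\cap V_b$ be a finite $1/2$-net of the unit sphere of $V_b$. Apply Lemma 3 to $Y=\Gamma\times\bigcup_b\Omega_b$, obtaining $\tau$, $F$ and $Y_0$.

**Step 2: A target that functions of small norm cannot approximate.** The functions $\omega\mapsto h^j(g,\omega)$, for $h\in F$, $g\in\Gamma$ and $j\le d$, span a subspace $F_b\subset\ell^\infty(\Omega_b)$ of dimension less than $\dim V_b$. For $w\in V_b$ we have $\max_{\omega\in\Omega_b}|\langle w,\omega\rangle|\ge|w|/2$.

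Lemma 2 and the Hahn–Banach theorem therefore give $w_b\in V_b$ and a signed measure $\nu_b$ on $\Omega_b$ that annihilates $F_b$, with
$$\max_{\omega\in\Omega_b}|\langle w_b,\omega\rangle|=\sum_\omega|\nu_b(\omega)|=\sum_\omega\nu_b(\omega)\langle w_b,\omega\rangle=1.$$
In particular $|w_b|\le2$, and $\langle w_b,\omega\rangle=\operatorname{sgn}\nu_b(\omega)$ on the support of $\nu_b$.

Define $(O_bh)(g)=\sum_\omega\nu_b(\omega)h(g,\omega)$. This map vanishes on $F$, so (i) gives $|(O_bh)(g)|\le\sqrt\tau\|h\|_G$ for all $h\in\mathcal H_G$. Thus the kernel
$$G_b(g,g')=\sum_{\omega,\omega'}\nu_b(\omega)\nu_b(\omega')\,G\big((g,\omega),(g',\omega')\big)$$
has $\kappa(G_b)^2\le\tau$. It belongs to the same class as $G$.

By Lemma 1, there is a coordinate vector $u_b$ for which the functional
$$\ell_b(h)=\mathbb E_g\langle(O_bh)(g),gu_b\rangle$$
has squared norm at most $\tau/\Lambda$ on $\mathcal H_G$. After changing the signs of some $u_b$, we may assume that $\|\sum_b\ell_b\|^2\le B\tau/\Lambda$.

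The target is
$$f(g,\omega)=a\sum_b\langle w_b,\omega\rangle\,gu_b.$$
The $w_b$ are orthogonal, so $\|f\|_{K^\star}^2\le4Ba^2=1$. Also $|f|\le a$ on $Y$.

Let $\mu$ be the law of $(g,\omega)$ when $b$ and $g$ are uniform and $\omega$ is drawn from $|\nu_b|$. In $L^2(\mu)$ we have $\|f\|_\mu=a$ and
$$\langle h,f\rangle_\mu=\frac aB\sum_b\ell_b(h)\le2a^2\sqrt{\tau/\Lambda}\,\|h\|_G.$$
Since $a\|h-f\|_\mu\ge\langle f-h,f\rangle_\mu$, we conclude that
$$\tau\|h\|_G^2\le\Lambda/16\quad\Longrightarrow\quad\|h-f\|_\mu^2\ge\frac{a^2}4\ge\frac R{32n}.\tag{7}$$
If $\tau=0$, taking $x\sim\mu$ and $y=f(x)$ finishes the proof. Assume from now on that $\tau>0$.

**Step 3: Placing the noise.** Fix a $1$-net of the unit sphere of $\mathbb R^d$ with at most $3^d$ points. A *design* consists of $p_1,\dots,p_R\in Y_0$ and net points $v_1,\dots,v_R$. Call it *good for $Z$* if there are functions $h_s$ satisfying (5) and $\langle h_s(p_s),v_s\rangle\ge1/2$ for all $s$.

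Take $J$ independent samples of size $n$ from $\mu$. By (ii), some design is good for their union, and hence for each of them. Let $P_D$ be the probability that design $D$ is good for one sample. A union bound gives $\sum_DP_D^J\ge1$. There are at most $(3^dN)^R$ designs, so (6) gives a design with $P_D\ge9/10$. Fix it.

Define $\rho$ as a mixture of $R+1$ types:

- Type $0$ has probability $1/2$. It draws $x\sim\mu$ and sets $y=f(x)$.
- Type $s\in\{1,\dots,R\}$ has probability $1/(2R)$. It sets $x=p_s$ and $y=f(p_s)+\xi v_s/2$, where $\xi$ is an independent uniform sign.

Then $f_\rho=f$ and $|y|\le a+1/2\le1$. Thus $\rho\in\mathcal P(K^\star)$.

**Step 4: An event that does not involve $\lambda$.** For $s\ge1$, let $n_s$ be the number of examples of type $s$, and let $\sigma_s$ be the sum of their signs. Put $\bar y_i=y_i$ for type $0$, and $\bar y_i=f(p_s)+\sigma_sv_s/(2n_s)$ for type $s$.

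With probability at least $9/10$, the design is good for the sampled inputs of type $0$. In that case choose the $h_s$ as functions of those inputs alone, and put $h=\sum_s\sigma_sh_s$. Otherwise put $h=0$.

The signs are independent of the inputs and types, and $n_s$ is binomial with mean $n/(2R)\ge1$. Therefore
$$\mathbb E\|h\|_G^2\le\frac{2n}\tau,\qquad\mathbb E\sum_i|\bar y_i|^2\le na^2+\frac R4\le\frac R2,$$
$$\mathbb E\sum_sn_s^2\sigma_s^2=R\,\mathbb En_1^3\le5R\Big(\frac n{2R}\Big)^3\le\frac{n^3}{R^2}.$$

Further, $\sum_s\sigma_s^2=\sum_sn_s+2\sum\xi_i\xi_j$, where the last sum runs over pairs $i<j$ of equal nonzero type. Its mean is $n/2$ and its variance is at most $n/4+n^2/(2R)$. By Chebyshev's inequality, it falls below $n/4$ with probability at most $4/n+8/R\le1/10$.

Apply Markov's inequality to the other three quantities. With probability at least $1/2$, the design is good and
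$$\sum_s\sigma_s^2\ge\frac n4,\quad\|h\|_G^2\le\frac{20n}\tau,\quad\sum_i|\bar y_i|^2\le5R,\quad\sum_sn_s^2\sigma_s^2\le\frac{10n^3}{R^2}.\tag{8}$$

**Step 5: The lower bound for every $\lambda$.** Fix a sample in this event and any $\lambda>0$, and write $\hat f=f^G_{\boldsymbol z,\lambda}$. If $\tau\|\hat f\|_G^2\le\Lambda/16$, then (7) gives $\|\hat f-f\|_\rho^2\ge R/(64n)$.

Suppose instead that $\tau\|\hat f\|_G^2>\Lambda/16$. Testing (1) against $\hat f$ gives
$$n\lambda\|\hat f\|_G^2=\sum_i\langle\bar y_i-\hat f(x_i),\hat f(x_i)\rangle\le\frac14\sum_i|\bar y_i|^2\le\frac{5R}4.$$
Hence $n\lambda\|\hat f\|_G\le5R\sqrt{\tau/\Lambda}$. By (8) and the choice of $R$,
$$n\lambda\|\hat f\|_G\|h\|_G\le5\sqrt{20}\,R\sqrt{n/\Lambda}\le n/32.$$

Now test (1) against $h$. This function vanishes at the inputs of type $0$ and equals $\sigma_sh_s(p_s)$ at $p_s$. We obtain
$$\sum_s\sigma_s\Big\langle n_s(f-\hat f)(p_s)+\frac{\sigma_s}2v_s,\ h_s(p_s)\Big\rangle\le\frac n{32}.$$
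Using $\langle v_s,h_s(p_s)\rangle\ge1/2$, (8) and the Cauchy–Schwarz inequality,
$$\frac n{16}-\frac n{32}\le\sum_sn_s|\sigma_s|\,|(\hat f-f)(p_s)|\le\Big(\frac{10n^3}{R^2}\Big)^{1/2}\sqrt{2R}\,\|\hat f-f\|_\rho.$$
Thus $\|\hat f-f\|_\rho^2\ge R/(20480\,n)$. Both cases give the required bound, on an event that does not depend on $\lambda$. ∎

## Appendix B

*Proof of Theorem 4:* We first take $d=8q^{10}$ with $q=2^r\ge2$. Identify kernels on $d$ inputs with positive semidefinite matrices $M$ on $\mathbb R^d\otimes\mathbb R^d$. Let $M^{\rm pt}$ be the result of transposing every block, so that $M^s=(M+M^{\rm pt})/2$. With $\overline{\operatorname{tr}}=d^{-2}\operatorname{tr}$, we have $\|M\|_\mu^2=\overline{\operatorname{tr}}\,M^2$.

**Step 1: A character sum.** On $V=\mathbb F_q\times\mathbb F_q\times\mathbb F_{q^2}$, consider the quadratic form $Q(a,b,z)=ab+z^{q+1}$ and its nondegenerate polar form $\beta$. Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. It takes the values $\pm1$. Put $\chi_y(x)=\psi(\beta(x,y))$.

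For $t\ne0$, we have $\sum_{a,b}\psi(tab)=q$ and $\sum_z\psi(tz^{q+1})=-q$. Completing the square gives
$$\sum_x\psi(tQ(x))\chi_y(x)=-q^2\psi(Q(y)/t).$$
Averaging over $t\in\mathbb F_q$, including $t=0$, yields
$$\sum_{Q(x)=0}\chi_y(x)=q^3\mathbf 1_{y=0}+q-q^2\mathbf 1_{Q(y)=0}.\tag{9}$$

**Step 2: A representation by swaps.** Put $m=10r+3$, so that $d=2^m$. For a uniformly random $\mathbb F_2$-linear map $L:V\to\mathbb F_2^m$, with $\operatorname{wt}$ the Hamming weight,
$$\mathbb E\sum_{x\ne0}2^{-\operatorname{wt}(Lx)}\le q^4(3/4)^m\le1/2.$$
Fix an $L$ for which the sum is at most $1/2$.

Write $\mathbb R^d=(\mathbb R^2)^{\otimes m}$. Let $U_x$ exchange the $j$-th factors of the two copies of $\mathbb R^d$ whenever $(Lx)_j=1$. Then $U_x$ is symmetric, $U_xU_{x'}=U_{x+x'}$, and $\overline{\operatorname{tr}}\,U_x=2^{-\operatorname{wt}(Lx)}$. The partial transpose of a single swap is $ww^\top$ with $w=e_1\otimes e_1+e_2\otimes e_2$. Hence $U_x^{\rm pt}\succeq0$.

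The matrices $\Pi_y=q^{-4}\sum_x\chi_y(x)U_x$ are mutually orthogonal projections with sum $I$. By the choice of $L$,
$$\tfrac12q^{-4}\le\overline{\operatorname{tr}}\,\Pi_y\le\tfrac32q^{-4}.\tag{10}$$

**Step 3: The kernel.** Put $U=\sum_{Q(x)=0}U_x$ and $\Pi=\sum_{Q(y)=0}\Pi_y$, and define
$$M=U^{\rm pt}+q^2\Pi\succeq0.$$
Equation (9) says that $U+q^2\Pi=q^3\Pi_0+qI$. Since $(U^{\rm pt})^s=U^s$, (10) gives
$$\|M^s\|_\mu\le\|q^3\Pi_0+qI\|_\mu\le3q.$$

By (9) at $y=0$, the form $Q$ has $q^3-q^2+q\ge q^3/2$ zeros. Both terms of $M$ are positive semidefinite, so (10) gives
$$\|M\|_\mu\ge q^2\|\Pi\|_\mu\ge q^{3/2}/2.$$
Hence $\|M^s\|_\mu/\|M\|_\mu\le6/\sqrt q$.

For general $d\ge2^{13}$, take the largest $q=2^r$ with $8q^{10}\le d$ and pad the kernel with zeros, which preserves this ratio. Then $q\ge(d/8)^{1/10}/2$, so $6/\sqrt q\le10d^{-1/20}$. For smaller $d$ the stated bound is trivial. The alignment bound follows from (4). ∎
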